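\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Dzero}{\mathcal{D}_0}
\newcommand{\Dpol}{\mathcal{D}_{\mathrm{Pol}}}
\newcommand{\Dlor}{\mathcal{D}_{\mathrm{Lor}}}
\newcommand{\Dst}{\mathcal{D}_{\mathrm{st}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

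\begin{document}

\title{The optimal \(e\)-detector is a CUSUM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An alarm time \(T\) is the level-\(b\) crossing of an e-detector exactly when it obeys the optional-horizon inequality \(P(T\leq\sigma)\leq\E_P[\sigma]/b\) at all stopping times \(\sigma\). We find the fastest such alarm time. For a change between two i.i.d.\ laws and every \(b\geq1\), Page's CUSUM with average run length (ARL) \(b\) exactly minimizes the delay after an immediate change. It is therefore also exactly minimax among e-detectors under Pollak's criterion. Both statements fail under ARL control alone. For an arbitrary null process and any positive integrable running cost, we prove a Neyman--Pearson lemma: an optimal e-detector exists, and up to ties every optimal alarm time is a CUSUM with an adapted floor and threshold. For any composite i.i.d.\ null and any fixed post-change law, the immediate-change, Pollak and Lorden problems for e-detectors have the same value. Finally, a maximal inequality shows that every rule with finite ARL \(\gamma\) is an e-detector rule at scale \(c\) during all but a fraction \(c/\gamma\) of its null lifetime. For a simple null, it follows that optional-horizon validity asymptotically costs at most one nat of evidence, or a factor \(e\) in scale, under Pollak's criterion. This constant is sharp.
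\end{abstract}

\noindent\textbf{Keywords:} average run length; change detection; CUSUM; e-detector; exact optimality; maximal inequality; Neyman--Pearson lemma; optional stopping; Pollak's criterion.

\section{Introduction}\label{sec:intro}

A representation theorem says which procedures a validity criterion allows. An optimality theorem says which of them to use. For fixed-sample tests both are available: every test thresholds an e-value, and the Neyman--Pearson lemma selects the likelihood ratio.

In change detection, the best procedure has depended on how delay is measured. Suppose that i.i.d.\ observations change from \(P\) to \(Q\), and require an average run length (ARL) \(\E_P[T]\geq b\). Under Lorden's worst-history delay, CUSUM is exactly optimal \citep{moustakides1986}. Under Pollak's worst-time delay it generally is not. Head-started Shiryaev--Roberts rules are asymptotically optimal there \citep{pollak1985}, and the exact optimum is described by an infinite-dimensional program \citep{tajer2026}. The oldest criterion, the \emph{zero-state} delay \(\E_Q[T]\) of \citet{page1954}, is degenerate. A rule can alarm at once with probability near one and otherwise run a power-one test, which gives infinite ARL and delay near one.

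\citet{ramdas2026a} showed that the e-detectors of \citet{shin2024} answer to a different constraint. Their level-\(b\) crossings are precisely the alarm times with
\begin{equation}\label{eq:oh}
bP(T\leq\sigma)\leq\E_P[\sigma]\qquad\text{for every bounded stopping time }\sigma.
\end{equation}
That paper calls this property \emph{strong} validity. It asks whether the gap between strong validity and ARL control affects detection power, and exhibits a tradeoff between two Shewhart charts. We take up the general question:

\begin{quote}
Which e-detector is fastest, and how much slower is it than the fastest rule that controls only the ARL?
\end{quote}

The first part has an exact answer. Let \(\tau_b\) be the CUSUM rule whose actual ARL is \(b\), and let \(\Delta(b):=\E_Q[\tau_b]\). We prove that \(\tau_b\) satisfies \eqref{eq:oh}, and that
\begin{equation}\label{eq:intro-main}
\E_Q[T]\geq\Delta(b)\qquad\text{for every }T\text{ satisfying \eqref{eq:oh}}.
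\end{equation}
Thus an e-detector cannot beat CUSUM even if it is told that the change, if there is one, occurs at the first observation. Since an immediate change is the worst case for CUSUM, one rule solves the problems of Page, Pollak and Lorden together, at every scale.

\paragraph{Beyond independent observations.}
The CUSUM form comes from the constraint \eqref{eq:oh} and does not need independence. A mixture of monitoring horizons is a nonincreasing process, and the least favorable mixture is a running minimum. For any null process, and any locally equivalent alternative with likelihood ratio process \(L\), the optimal rule is, up to ties,
\begin{equation}\label{eq:intro-general}
\inf\Bigl\{n\geq1:\max_{0\leq k<n}\omega_k\frac{L_n}{L_k}\geq h_n\Bigr\}.
\end{equation}
The adapted weights \(\omega_k\) and thresholds \(h_n\) come from a recursion for concave functions of one variable. The same theorem covers priors on the post-change law, priors on the changepoint, and nonlinear delay costs.

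\paragraph{The price of strong validity.}
Let \(\Pi(\gamma)\) be the optimal Pollak delay under the bare constraint \(\E_P[T]\geq\gamma\). We prove the nonasymptotic bounds
\begin{equation}\label{eq:intro-price}
\frac1\gamma\int_0^\gamma\Delta(b)\,db\;\leq\;\Pi(\gamma)\;\leq\;\Delta(\gamma).
\end{equation}
Under the usual renewal conditions, the two ends differ by \(1/I+o(1)\), where \(I=\mathrm{KL}(Q\|P)\). No smaller multiple of \(1/I\) bounds \(\Delta-\Pi\) in all models. Table~\ref{tab:summary} collects these conclusions.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
Delay criterion & ARL at least \(b\) & e-detectors at level \(b\)\\
\midrule
Zero-state (Page) & infimum \(1\) & \(\Delta(b)\), by CUSUM\\
Worst time (Pollak) & between \(b^{-1}\int_0^b\Delta\) and \(\Delta(b)\) & \(\Delta(b)\), by CUSUM\\
Worst history (Lorden) & \(\Delta(b)\), by CUSUM & \(\Delta(b)\), by CUSUM\\
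\bottomrule
\end{tabular}
\caption{Optimal delays for a change between two i.i.d.\ laws. The lower bound in the last row is due to \citet{moustakides1986}.}
\label{tab:summary}
\end{table}

Section~\ref{sec:background} sets up the problem and discusses earlier work. Section~\ref{sec:cusum} proves \eqref{eq:intro-main}, and Section~\ref{sec:np} proves the general Neyman--Pearson lemma. Section~\ref{sec:composite} treats composite nulls, including an exact solution for bounded means. Section~\ref{sec:price} proves \eqref{eq:intro-price} and the sharpness of the resulting constant. Section~\ref{sec:discussion} discusses consequences and limitations.

\section{Background, notation, and related work}\label{sec:background}

\subsection{Filtered setup and strong validity}

The observations \(X_1,X_2,\ldots\) take values in a standard Borel space. The randomizers \(U_1,U_2,\ldots\) are i.i.d.\ uniform on \((0,1)\) and independent of the data under every law. Put \(Z_n=(X_n,U_n)\) and \(\cF_n=\sigma(Z_1,\ldots,Z_n)\), with \(\cF_0\) trivial. An \emph{alarm time} is a stopping time with values in \(\{1,2,\ldots,\infty\}\). A random initial state can be drawn from \(U_1\). Sums over \(n<T\) begin at \(n=0\).

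A \emph{strong e-detector} for a null class \(\cP\) is a nonnegative adapted process \(M\), with \(M_0=0\), such that \(\E_P[M_\sigma]\leq\E_P[\sigma]\) for all \(P\in\cP\) and all bounded stopping times \(\sigma\). Unbounded horizons add no further restriction.

\begin{definition}[Strong alarm times]
An alarm time is \emph{strong at scale \(b\)} over \(\cP\) if \eqref{eq:oh} holds for every \(P\in\cP\). We write \(\cT_b(\cP)\) for this class, and \(\cT_b(P)\) when the null is simple.
\end{definition}

By \citet[Theorem~8.3]{ramdas2026a}, \(T\in\cT_b(\cP)\) if and only if \(T=\inf\{n\geq1:M_n\geq b\}\) for a strong e-detector \(M\). One may take \(M_n=b\1\{T\leq n\}\).

\subsection{Delay criteria}

In i.i.d.\ models we use the same letter for a law and for its infinite product. Let \(\E_k\) denote expectation when the first \(k\geq0\) observations have law \(P\) and the rest have law \(Q\). The zero-state, Pollak and Lorden delays are
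\begin{gather*}
\Dzero(T):=\E_Q[T],\qquad
\Dpol(T):=\sup_{k:\,P(T>k)>0}\E_k[T-k\mid T>k],\\
\Dlor(T):=\sup_{k\geq0}\esssup\E_k[(T-k)^+\mid\cF_k].
\end{gather*}
For a composite null, the last two include a supremum over \(P\in\cP\). Always \(\Dzero\leq\Dpol\leq\Dlor\). When \(\E_P[T]<\infty\), we also use the steady-state delay
\[
\Dst(T):=\frac1{\E_P[T]}\sum_{k\geq0}\E_k[(T-k)^+].
\]
It is a weighted average of the conditional delays, so \(\Dst\leq\Dpol\).

\subsection{Related work}

\citet{lorden1971} proved the asymptotic optimality of CUSUM for \(\Dlor\). \citet{moustakides1986} and \citet{ritov1990} proved its exact optimality. Their lower bounds use a rule's delay after every history, whereas \eqref{eq:intro-main} uses only its delay from the initial state. For \(\Dpol\), exact solutions in special models and third-order results are given by \citet{polunchenko2010} and \citet{tartakovsky2012}, and the finite-ARL value is characterized by \citet{tajer2026}. The Shiryaev--Roberts rule minimizes \(\Dst\) \citep{shiryaev1963,pollak2009}. \citet{pollaksiegmund1985} compare that rule with CUSUM for Brownian motion. Renewal expansions for both rules involve model-dependent constants \citep{tartakovsky2014}. Inequality \eqref{eq:intro-price} bounds the difference in every model and at every ARL.

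The optimality results for e-detectors closest to ours are first-order asymptotic ones \citep{shin2024,ram2026,ramdas2026b}. The closest finite-sample work is \citet{ramdas2026c}. It computes optimal delays in a composite model where no test has power above its level. It also lower-bounds the zero-state delay of strong rules for fair bits against all-ones bits, by monitoring until the first zero. The horizons in Section~\ref{sec:cusum} reduce to that horizon in that model.

Several of our tools have counterparts elsewhere. An e-detector resembles the wealth of an investor who has unit income and cannot borrow against it. Nonincreasing multiplier processes were developed for such constraints by \citet{he1993} and \citet{elkaroui1998}. The maximal strong scale of \citet{ramdas2026a} is the reciprocal of a Gittins index \citep{gittins1979}, and Section~\ref{sec:composite} is related to the restart interpretation of that index \citep{katehakis1987}. Section~\ref{sec:price} uses a covering argument of Hardy--Littlewood type.

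\section{CUSUM is the fastest e-detector}\label{sec:cusum}

\subsection{A lower bound from mixtures of horizons}

In this subsection \(P\) is an arbitrary law for the data sequence. A \emph{multiplier} is a finite, nonnegative, nonincreasing adapted process \(D=(D_n)_{n\geq0}\).

\begin{lemma}[Mixing horizons]\label{lem:mix}
Let \(M\) be a strong e-detector for \(P\), let \(D\) be a multiplier, and let \(\tau\geq1\) be a bounded stopping time. Then
\[
\E_P[M_\tau D_{\tau-1}]\leq\E_P\sum_{n<\tau}D_n.
\]
\end{lemma}

\begin{proof}
For \(t>0\), let \(\sigma_t=\inf\{n\geq0:D_n\leq t\}\). Then \(\{n<\sigma_t\}=\{D_n>t\}\), and so \(\{\tau\leq\sigma_t\}=\{D_{\tau-1}>t\}\). Hence
\[
\E_P[M_\tau\1\{D_{\tau-1}>t\}]\leq\E_P[M_{\tau\wedge\sigma_t}]
\leq\E_P[\tau\wedge\sigma_t]=\E_P\sum_{n<\tau}\1\{D_n>t\}.
\]
Integrate over \(t\).
\end{proof}

For a nonnegative adapted running cost \(G\), define the risk
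\begin{equation}\label{eq:risk}
R(T):=\E_P\sum_{n<T}G_n.
\end{equation}
If \(G_n\) is the density of \(Q\) with respect to \(P\) on \(\cF_n\), then \(R(T)=\sum_nQ(T>n)=\E_Q[T]\).

\begin{lemma}[Delay certificate]\label{lem:certificate}
Let \(D\) be a multiplier and \(Y\) a finite nonnegative adapted process such that
\begin{equation}\label{eq:certificate}
Y_n=G_n-D_n+\E_P[Y_{n+1}\wedge bD_n\mid\cF_n],\qquad n\geq0.
\end{equation}
Then \(R(T)\geq Y_0\) for every \(T\in\cT_b(P)\). If equality holds, then for every \(n\geq1\), \(P\)-almost surely,
\begin{equation}\label{eq:slackness}
Y_n\geq bD_{n-1}\text{ on }\{T=n\},\qquad Y_n\leq bD_{n-1}\text{ on }\{T>n\}.
\end{equation}
\end{lemma}

\begin{proof}
Assume \(R(T)<\infty\). Since \(Y_n\leq G_n+bD_0\), each \(Y_n\1\{T>n\}\) is integrable. For \(n\geq1\), put
\[
\xi_n:=(Y_n-bD_{n-1})^+\1\{T>n\}+(bD_{n-1}-Y_n)^+\1\{T=n\}.
\]
Then
\[
(Y_n\wedge bD_{n-1})\1\{T\geq n\}=Y_n\1\{T>n\}+bD_{n-1}\1\{T=n\}-\xi_n.
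\]
Multiply \eqref{eq:certificate} by \(\1\{T>n\}\), take expectations, and sum over \(n<N\). This gives
\begin{equation}\label{eq:telescoped}
Y_0+\sum_{n=1}^N\E_P[\xi_n]
=\E_P\sum_{n<T\wedge N}(G_n-D_n)+b\E_P[D_{T-1};T\leq N]+\E_P[Y_N;T>N].
\end{equation}
The last term is at most \(\E_P[\xi_N]+b\E_P[D_{N-1};T>N]\). Therefore
\[
Y_0+\sum_{n=1}^{N-1}\E_P[\xi_n]
\leq R(T)-\Bigl(\E_P\sum_{n<T\wedge N}D_n-b\E_P[D_{T-1};T\leq N]\Bigr)+b\E_P[D_{N-1};T>N].
\]
The left side is nonnegative, and the two terms containing \(b\) total at most \(bD_0\). Hence \(\sum_n\E_P[D_n;T>n]<\infty\), so the last term tends to zero. The expression in parentheses is nonnegative by Lemma~\ref{lem:mix}, applied with \(M_n=b\1\{T\leq n\}\) and \(\tau=T\wedge N\). Thus \(Y_0+\sum_n\E_P[\xi_n]\leq R(T)\), which proves both claims.
\end{proof}

\subsection{Exact optimality}

Now let the data be i.i.d., with \(Q\ll P\) and \(Q\neq P\). Write \(\ell=dQ/dP\) and \(\ell_n=\ell(X_n)\), and put
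\[
L_n=\prod_{j=1}^n\ell_j,\qquad m_n=\min_{0\leq k\leq n}L_k,\qquad S_n=(S_{n-1}\vee1)\ell_n,
\]
where \(L_0=S_0=1\). Induction gives
\begin{equation}\label{eq:reflection}
L_n=m_n(S_n\vee1),\qquad L_{n+1}=m_nS_{n+1},\qquad m_{n+1}=m_n(S_{n+1}\wedge1).
\end{equation}
The CUSUM rule with threshold \(h\geq0\) and tie probability \(\eta\in[0,1]\) is
\[
\tau(h,\eta):=\inf\{n\geq1:S_n>h,\text{ or }S_n=h\text{ and }U_n\leq\eta\}.
\]

Every ARL \(b\geq1\) is attained by such a rule. Indeed, \(P(\ell>1)>0\), so each rule has geometric tails under both \(P\) and \(Q\). Its ARL is at least \(h\), because \(\E_P[S_1]=1\) and \(\E_P[S_{n+1}\mid\cF_n]\leq S_n+1\). Moreover, \(\tau(0,1)=1\), and \(\tau(h',1)\) converges monotonically to \(\tau(h,1)\) as \(h'\uparrow h\) and to \(\tau(h,0)\) as \(h'\downarrow h\). So some \(h\) satisfies \(\E_P[\tau(h,1)]\leq b\leq\E_P[\tau(h,0)]\), and the ARL is continuous in \(\eta\). Fix a CUSUM rule \(\tau_b=\tau(h,\eta)\) with \(\E_P[\tau_b]=b\), and put \(\Delta(b)=\E_Q[\tau_b]\).

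\begin{theorem}[Optimality of CUSUM among e-detectors]\label{thm:cusum}
For every \(b\geq1\), the rule \(\tau_b\) belongs to \(\cT_b(P)\), and every \(T\in\cT_b(P)\) satisfies
\[
\Dlor(T)\geq\Dpol(T)\geq\Dzero(T)\geq\Delta(b)=\Dlor(\tau_b).
\]
Thus \(\tau_b\) minimizes all three delays over \(\cT_b(P)\). Any minimizer \(T\) of any of them satisfies \(\tau(h,1)\leq T\leq\tau(h,0)\), \(Q\)-almost surely.
\end{theorem}

\begin{proof}
Write \(d=\Delta(b)\). For \(s\geq0\), let \(A(s)\) and \(B(s)\) be the mean run lengths under \(P\) and \(Q\) when the recursion starts from \(S_0=s\). The recursion is monotone, so \(A\) and \(B\) are nonincreasing. They are at least one, and on \([0,1]\) they equal \(b\) and \(d\), respectively. In particular, \(\Dlor(\tau_b)=d\).

\emph{Validity.} Define
\begin{equation}\label{eq:witness}
M_n:=b-A(S_n)\1\{\tau_b>n\}.
\end{equation}
This process is nonnegative, starts at zero, and first reaches \(b\) at \(\tau_b\). Also, \(M_n-n\wedge\tau_b=b-\E_P[\tau_b\mid\cF_n]\) is a martingale. So \(M\) is a strong e-detector and \(\tau_b\in\cT_b(P)\).

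\emph{A monotone function.} Put
\[
a:=\frac{hB(h)}{A(h)},\qquad f(s):=sB(s)-aA(s),
\]
so that \(f(h)=0\). Let \(\psi(s)=\1\{s<h\}+(1-\eta)\1\{s=h\}\). For \(s\geq1\), conditioning on the first step gives
\begin{equation}\label{eq:first-step}
A(s)=1+\E_P[\psi(s\ell)A(s\ell)],\qquad B(s)=1+\E_P[\ell\,\psi(s\ell)B(s\ell)].
\end{equation}
Since \(f(h)=0\), it follows that \(f(s)=s-a+\E_P[f(s\ell\wedge h)]\) for \(s\geq1\). For \(s\leq1\), we have \(f(s)=f(1)-d(1-s)\). Together,
\begin{equation}\label{eq:poisson}
f(s)=\varphi(s)+\E_P\bigl[f\bigl(((s\vee1)\ell)\wedge h\bigr)\bigr],
\qquad \varphi(s):=(s\vee1)-a-d(1-s)^+.
\end{equation}
The function \(\varphi\) is strictly increasing. We claim that \(f\) is too.

Run the chain \(s\mapsto((s\vee1)\ell_n)\wedge h\) from two states \(s>s'\), using the same observations. The copies stay ordered and lie in \([0,h]\) after one step. They coincide from the step after the upper copy enters \([0,1]\). This happens \(P\)-almost surely, because \(P(\ell\leq1-\delta)>0\) for some \(\delta>0\). Iterate \eqref{eq:poisson} along both copies and subtract. Every difference of \(\varphi\)-terms is nonnegative. The remainder tends to zero because \(f\) is bounded on \([0,h]\). Hence \(f(s)-f(s')\geq\varphi(s)-\varphi(s')>0\).

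\emph{The certificate.} The claim shows that \(f(s)\) has the sign of \(s-h\), so \(f(s\wedge h)=f(s)\wedge0\). Put \(u=f+ab\), which is nonnegative because \(A\leq b\). Then
\[
u(s)=sd\quad(s\leq1),\qquad u(s)=s-a+\E_P[u(s\ell)\wedge ab]\quad(s\geq1).
\]
Set \(G_n=L_n\), \(D_n=am_n\) and \(Y_n=m_nu(S_n\vee1)\). By \eqref{eq:reflection} and the linearity of \(u\) on \([0,1]\), we have \(Y_{n+1}=m_nu(S_{n+1})\). Multiplying the second equation for \(u\), at \(s=S_n\vee1\), by \(m_n\) therefore gives \eqref{eq:certificate}. Lemma~\ref{lem:certificate} yields \(\E_Q[T]\geq Y_0=d\).

A minimizer of any of the three delays has \(\E_Q[T]=d\), so it satisfies \eqref{eq:slackness}. Those relations also hold under \(Q\), since \(Q\ll P\) on each \(\cF_n\). Finally, \(Y_n-bD_{n-1}=m_{n-1}f(S_n)\), and \(m_{n-1}>0\) almost surely under \(Q\). So \(T\) stops only when \(S_n\geq h\), and continues only when \(S_n\leq h\).
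\end{proof}

\begin{remark}[Beating CUSUM requires a head start]\label{rem:head-start}
Suppose \(\E_P[T]=b\) and \(\E_P[(T-n)^+\mid\cF_n]\leq b\) for all \(n\). Then \(b-\E_P[(T-n)^+\mid\cF_n]\) is a strong e-detector, as in \eqref{eq:witness}, and \(T\in\cT_b(P)\). Hence any chart with ARL \(b\) and zero-state delay below \(\Delta(b)\) reaches, with positive probability, a history whose remaining ARL exceeds \(b\). In this sense it has a head start, like the charts of \citet{lucas1982}, whether or not it was designed with one.
\end{remark}

\subsection{A threshold-free optimality property}

The process \eqref{eq:witness} depends on \(b\). There is also a single CUSUM e-detector with an asymptotic version of the numeraire property of \citet{larsson2025}. Define
\[
\kappa:=\sum_{n\geq0}\E_P[m_n],\qquad g(s):=\sum_{n\geq0}\E_P[(sm_n-1)^+].
\]
Both are finite, since \(m_n\leq\sqrt{L_n}\) and \(\E_P\sqrt\ell<1\). The function \(g\) vanishes on \([0,1]\) and is strictly increasing afterwards. It is a discrete counterpart of the function \(s-1-\log s\) in the continuous-time theory \citep{moustakides2004}.

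\begin{proposition}[The numeraire e-detector]\label{prop:numeraire}
The process \(M_n^*:=g(S_n)\) is a strong e-detector, and \(M^*_n-n\) is a \(P\)-martingale. Every strong e-detector \(M\) for \(P\) satisfies \(\E_Q[M_n/S_n]\leq\kappa\) for all \(n\geq1\), and
\[
\E_Q\Bigl[\liminf_{n\to\infty}\frac{M_n}{M_n^*}\Bigr]\leq1.
\]
\end{proposition}

\begin{proof}
For \(n\geq1\), let \(\widetilde m_n=\min_{1\leq k\leq n}L_k\). This is \(\ell_1\) times an independent copy of \(m_{n-1}\), and \(m_n=\widetilde m_n\wedge1\). For \(s\geq1\), we have \((s\widetilde m_n-1)^+=(sm_n-1)^++s(\widetilde m_n-m_n)\). Summing expectations over \(n\geq1\),
\[
\E_P[g(s\ell)]=g(s)-(s-1)+s\sum_{n\geq1}\E_P[m_{n-1}-m_n]=g(s)+1.
\]
Since \(g(S_n)=g(S_n\vee1)\), this proves the martingale property. By \eqref{eq:reflection} and Lemma~\ref{lem:mix},
\[
\E_Q[M_n/S_n]\leq\E_P[M_nm_{n-1}]\leq\kappa.
\]
Under \(Q\) we have \(S_n\geq L_n\to\infty\), and \(g(s)/s\to\kappa\) as \(s\to\infty\). Fatou's lemma completes the proof.
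\end{proof}

\section{A Neyman--Pearson lemma for e-detectors}\label{sec:np}

In this section \(P\) is any law for the data sequence. Let \(\E^{(n)}\) denote expectation under a fixed regular conditional law given \(X_1,\ldots,X_n\), built from one-step kernels. Let the costs \(G_n=G_n(X_1,\ldots,X_n)\) be finite, strictly positive and integrable, and fix \(b>1\). We minimize the risk \eqref{eq:risk} over \(\cT_b(P)\).

Consider the following recursion for adapted random functions of \(y\geq0\):
\begin{equation}\label{eq:bellman}
\begin{gathered}
W_n(y)=G_n-y+\E^{(n)}[V_{n+1}(y)],\\
H_n(y)=\max_{0\leq z\leq y}W_n(z),\qquad V_n(y)=H_n(y)\wedge by.
\end{gathered}
\end{equation}

\begin{lemma}[Two indices]\label{lem:indices}
Iteration of \eqref{eq:bellman} from \(V\equiv0\) increases to a solution. Almost surely, \(W_n\), \(H_n\) and \(V_n\) are concave, the slopes of \(V_n\) lie in \([0,b]\), and those of \(H_n\) lie in \([0,b-1]\). The function \(W_n\) has a least maximizer \(a_n\in(0,\infty)\), and the equation \(H_n(y)=by\) has a unique root \(s_n\in(0,\infty)\).
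\end{lemma}

\begin{proof}
The iteration is monotone. It preserves the class of concave nondecreasing functions with \(0\leq V_n(y)\leq by\), and such functions have slopes in \([0,b]\). Increasing limits commute with the expectations, maxima and minima in \eqref{eq:bellman}, so the limit is a solution. The slopes of \(W_n\), and hence those of \(H_n\), are at most \(b-1\). Since \(H_n(0)=G_n>0\), the root \(s_n\) exists and is unique and positive.

As \(V_{n+1}(y)=by\) near zero, bounded convergence gives \(W_n'(0+)=b-1>0\). Next, put \(K_{n,i}=\E^{(n)}\sum_{k=n}^{n+i-1}G_k\), which is almost surely finite. Induction on \(i\geq0\), simultaneously for all \(n\), gives
\[
V_n(y)\leq K_{n,i}+(b-i)^+y.
\]
Taking \(i=\lceil b\rceil\) at time \(n+1\) shows that \(W_n(y)\leq K_{n,\lceil b\rceil+1}-y\). So \(W_n\) has a least maximizer, and it is positive.
\end{proof}

The indices are adapted, since the functions defining them are adapted and continuous in \(y\). Define
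\begin{equation}\label{eq:general-cusum}
C_n:=\max_{0\leq k<n}\frac{s_n}{a_k},\qquad\text{so that}\qquad
C_{n+1}=\Bigl(C_n\vee\frac{s_n}{a_n}\Bigr)\frac{s_{n+1}}{s_n}.
\end{equation}
This is a CUSUM recursion with an adapted floor.

\begin{theorem}[Neyman--Pearson lemma for e-detectors]\label{thm:np}
In the setting above,
\[
\min_{T\in\cT_b(P)}R(T)=\max_{y\geq0}W_0(y),
\]
and the minimum is attained by a rule with ARL exactly \(b\). Every minimizer satisfies
\[
\inf\{n\geq1:C_n\geq1\}\leq T\leq\inf\{n\geq1:C_n>1\}\qquad P\text{-almost surely}.
\]
\end{theorem}

\begin{proof}
\emph{Lower bound and necessity.} Put \(D_n=\min_{k\leq n}a_k>0\) and \(Y_n=W_n(D_n)\). Concavity gives \(H_n(y)=W_n(y\wedge a_n)\). So \(Y_n\geq0\) and \(Y_{n+1}=H_{n+1}(D_n)\). Evaluating \eqref{eq:bellman} at \(y=D_n\) gives \eqref{eq:certificate}. Moreover,
\[
Y_n-bD_{n-1}=H_n(D_{n-1})-bD_{n-1}
\]
has the sign of \(s_n-D_{n-1}\), which is the sign of \(C_n-1\). Lemma~\ref{lem:certificate} shows that \(R(T)\geq Y_0=\max W_0\), and that any rule attaining this value has the stated form.

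\emph{Construction.} We build an e-detector from the slopes of \(W_n\). Write \(\partial\) for the superdifferential. Considering the cases \(y<a_n\), \(y=a_n\) and \(y>a_n\) shows that, for \(y>0\),
\begin{equation}\label{eq:slopes}
\partial H_n(y)\subseteq\partial W_n(y\wedge a_n)\cap[0,b-1],
\qquad \partial H_n(y)=\{0\}\ \text{ if }y>a_n.
\end{equation}
Start with \(M_0=0\in\partial W_0(D_0)\). Suppose there has been no alarm by time \(n\), and that \(M_n\in\partial W_n(D_n)\). Bounded convergence gives
\[
W_n'(D_n\pm)=-1+\E^{(n)}[V_{n+1}'(D_n\pm)].
\]
Choose an \(\cF_n\)-measurable \(\theta_n\in[0,1]\) with \(M_n=\theta_nW_n'(D_n+)+(1-\theta_n)W_n'(D_n-)\), and put
\[
J_{n+1}:=\theta_nV_{n+1}'(D_n+)+(1-\theta_n)V_{n+1}'(D_n-).
\]
Then \(\E_P[J_{n+1}\mid\cF_n]=M_n+1\). There are three cases.
\begin{enumerate}
\item If \(D_n<s_{n+1}\), then \(J_{n+1}=b\). Alarm and set \(M_{n+1}=b\).
\item If \(D_n>s_{n+1}\), then \(J_{n+1}\in\partial H_{n+1}(D_n)\). Continue with \(M_{n+1}=J_{n+1}\).
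\item If \(D_n=s_{n+1}\), then \(J_{n+1}\in[r,b]\), where \(r=H_{n+1}'(D_n+)\). Alarm and set \(M_{n+1}=b\) if \(U_{n+1}\leq(J_{n+1}-r)/(b-r)\). Otherwise continue with \(M_{n+1}=r\).
\end{enumerate}
In each case the average of \(M_{n+1}\) over \(U_{n+1}\) is \(J_{n+1}\). Whenever the rule continues, \(M_{n+1}\in\partial H_{n+1}(D_n)\). By \eqref{eq:slopes}, we then have
\begin{equation}\label{eq:invariant}
M_{n+1}\in\partial W_{n+1}(D_{n+1})\cap[0,b-1],\qquad(D_n-D_{n+1})M_{n+1}=0,
\end{equation}
so the construction can proceed. Let \(T\) be the resulting alarm time, and keep \(M_n=b\) after \(T\).

The process \(M\) takes values in \([0,b]\), first reaches \(b\) at \(T\), and makes \(M_n-n\wedge T\) a martingale. Hence \(T\in\cT_b(P)\). Also \(\E_P[T\wedge n]=\E_P[M_n]\leq b\). So \(T\) is almost surely finite, and letting \(n\to\infty\) gives \(\E_P[T]=b\).

\emph{Attainment.} Summation by parts and \eqref{eq:invariant} give
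\[
\sum_{n<T}D_n(M_{n+1}-M_n)=bD_{T-1}.
\]
The summands are bounded and \(T\) is integrable. Taking expectations therefore gives
\[
\E_P\sum_{n<T}D_n=b\E_P[D_{T-1}].
\]
Identity \eqref{eq:telescoped} holds for this rule because each \(G_n\) is integrable. By construction all \(\xi_n\) vanish, and \(0\leq Y_N\leq bD_0\) on \(\{T>N\}\). Letting \(N\to\infty\) in \eqref{eq:telescoped} gives \(R(T)=Y_0\).
\end{proof}

\begin{example}[Dependent data and unknown alternatives]
Let \(Q\) be any law equivalent to \(P\) on each \(\cF_n\). Let \(G_n=L_n\) be its density process, and put \(\ell_{n+1}=L_{n+1}/L_n\). Write \(W_n(y)=L_nw_n(y/L_n)\) and \(V_n(y)=L_nv_n(y/L_n)\). Then \eqref{eq:bellman} becomes
\[
w_n(y)=1-y+\E^{(n)}\bigl[\ell_{n+1}v_{n+1}(y/\ell_{n+1})\bigr],\qquad
v_n(y)=by\wedge\max_{z\leq y}w_n(z).
\]
With \(\omega_n=L_n/a_n\) and \(h_n=L_n/s_n\), the optimal rule is \eqref{eq:intro-general}, up to ties.

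The normalized recursion involves only future likelihood ratios. If \(P\) and \(Q\) are time-homogeneous Markov chains, each iterate at time \(n\geq1\) depends on the past only through \(X_n\). Hence \(\omega_n=\omega(X_n)\) and \(h_n=h(X_n)\). If \(P\) is i.i.d.\ and \(Q\) is a mixture of i.i.d.\ laws, then \(\omega_n\) and \(h_n\) are functions of the current posterior.
\end{example}

Other choices of \(G\) give other risks. For a strictly increasing delay cost \(\phi\) with \(\phi(0)=0\), the choice \(G_n=(\phi(n+1)-\phi(n))L_n\) gives \(\E_Q[\phi(T)]\). Let \(\pi\) be a prior on the changepoint with \(\pi_0>0\), and let \(L^{(k)}\) be the positive density process of a change after time \(k\). Then \(G_n=\sum_{k\leq n}\pi_kL_n^{(k)}\) gives the Bayes delay.

\section{For composite nulls, the three delay criteria coincide}\label{sec:composite}

We return to i.i.d.\ data. The agreement of the three optimal values in Theorem~\ref{thm:cusum} extends to every null class. The reason is that strong validity survives data-dependent restarts.

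\begin{theorem}[An immediate change is the hardest]\label{thm:collapse}
Let \(\cP\) be any class of i.i.d.\ nulls, let \(Q\) be any i.i.d.\ post-change law, and let \(b\geq1\). For every \(T\in\cT_b(\cP)\), there is a \(T'\in\cT_b(\cP)\) with \(\Dlor(T')\leq\Dzero(T)\). Consequently,
\[
\inf_{\cT_b(\cP)}\Dzero=\inf_{\cT_b(\cP)}\Dpol=\inf_{\cT_b(\cP)}\Dlor.
\]
\end{theorem}

\begin{proof}
Assume \(d:=\E_Q[T]<\infty\). For a string \(w=(z_1,\ldots,z_n)\), put
\[
r(w):=\E_Q\bigl[(T(w,Z_1,Z_2,\ldots)-n)^+\bigr].
\]
The empty string has value \(d\). If \(T\) alarms within \(w\), then \(r(w)=0\). Otherwise \(r(w)=1+\E_Q[r(w,Z_1)]\).

Define \(T'\) by running \(T\), and restarting it from the empty string whenever the current string has \(r(w)>d\). Let \(\rho_n\) be the value of \(r\) after time \(n\) and after any restart at that time. Then \(0\leq\rho_n\leq d\), and \(\rho_{n+1}=r(w,Z_{n+1})\wedge d\), where \(w\) is the current string. So, from any surviving history, one observation from \(Q\) lowers \(\rho\) by at least one in expectation. Summing these decrements gives \(\E_k[(T'-k)^+\mid\cF_k]\leq d\) for every \(k\).

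To check validity, fix \(P\in\cP\) and a bounded stopping time \(\sigma\). Let \(t_0=0\), and let \(t_j\) be the \(j\)th restart time, infinite if there is none. Condition on \(\cF_{t_j}\), on the event \(\{t_j<\sigma\wedge T'\}\). The later observations are i.i.d.\ with law \(P\), and
\[
\sigma_j:=(\sigma\wedge T'\wedge t_{j+1})-t_j
\]
is a bounded stopping time for them. Apply \eqref{eq:oh} to the copy of \(T\) started at \(t_j\). This gives
\[
bP(t_j<T'\leq\sigma\wedge t_{j+1})\leq\E_P[\sigma_j;\,t_j<\sigma\wedge T'].
\]
Summing over \(j\) gives \(bP(T'\leq\sigma)\leq\E_P[\sigma\wedge T']\leq\E_P[\sigma]\).
\end{proof}

For a simple null, Theorem~\ref{thm:collapse} and the theorem of \citet{moustakides1986} give a second proof of \eqref{eq:intro-main} wherever the latter applies.

The optimal rule is explicit for composite classes with a least favorable pair, in the sense used by \citet{unnikrishnan2011}. Under ARL control, those authors prove exact minimaxity for Lorden's criterion. Their general result for Pollak's criterion is asymptotic and requires a simple null. For e-detectors neither restriction is needed.

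\begin{corollary}[Exact robust optimality]\label{cor:robust}
Let \(P^*\in\cP\) and \(Q^*\in\cQ\) be distinct, with \(Q^*\ll P^*\), and fix a version \(\ell\) of \(dQ^*/dP^*\). Suppose that, for all \(P\in\cP\), \(Q\in\cQ\) and \(t\geq0\),
\[
P(\ell>t)\leq P^*(\ell>t),\qquad Q(\ell>t)\geq Q^*(\ell>t).
\]
Then the CUSUM rule \(\tau_b\) for \((P^*,Q^*)\) belongs to \(\cT_b(\cP)\). It minimizes the supremum over \(Q\in\cQ\) of each of \(\Dzero\), \(\Dpol\) and \(\Dlor\), and each minimum is \(\Delta(b)\).
\end{corollary}

\begin{proof}
The functions \(\psi A\) and \(\psi B\) in \eqref{eq:first-step} are nonincreasing. Under any \(P\in\cP\), the process \eqref{eq:witness} therefore has conditional drift at most one, so it is a strong e-detector. Under any \(Q\in\cQ\), the process \(B(S_n)\1\{\tau_b>n\}\) has conditional drift at most \(-1\) before the alarm. Hence \(\Dlor(\tau_b)\leq\Delta(b)\). The lower bound is Theorem~\ref{thm:cusum} for \((P^*,Q^*)\).
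\end{proof}

\begin{example}[Bounded means]
Let \(\cP\) consist of all laws on \([0,1]\) with mean at most \(p\), and \(\cQ\) of those with mean at least \(q\), where \(0<p<q\leq1\). Append an independent uniform \(U_n'\) to each observation. Put \(\ell_n=q/p\) if \(U_n'<X_n\), and \(\ell_n=(1-q)/(1-p)\) otherwise. This is a version of the likelihood ratio of \(\mathrm{Bernoulli}(q)\) to \(\mathrm{Bernoulli}(p)\), and it takes its larger value with probability \(\E[X_n]\). By Corollary~\ref{cor:robust}, the Bernoulli CUSUM applied to the randomly rounded data is an exactly minimax e-detector rule for these nonparametric classes, at every \(b\).
\end{example}

\section{Strong validity costs at most one nat}\label{sec:price}

\subsection{Every ARL-valid rule is strong most of the time}

A rule with a large ARL may be strong only at a scale near one \citep{ramdas2026a}. We show that such a failure is confined to a small part of the rule's lifetime. In this subsection \(P\) is an arbitrary law for the data sequence.

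\begin{definition}[Residual strong scale]
For an alarm time \(T\), define on \(\{T>n\}\)
\[
\beta_n:=\essinf_{\sigma}\frac{\E_P[\sigma\wedge T-n\mid\cF_n]}{P(T\leq\sigma\mid\cF_n)}\in[1,\infty],
\]
where \(\sigma\) ranges over bounded stopping times with \(\sigma>n\).
\end{definition}

Thus \(\beta_n\) is the largest scale at which the rest of the procedure is strong, given the history. The maximal strong scale of \citet{ramdas2026a} is \(\beta_0\).

\begin{theorem}[Maximal inequality for the strong scale]\label{thm:maximal}
For every law \(P\), every alarm time \(T\) and every \(c>0\),
\[
\E_P\sum_{n<T}\1\{\beta_n<c\}\leq c\,P(T<\infty).
\]
In particular, if \(\E_P[T]=\gamma<\infty\), then every nonnegative nondecreasing function \(F\) satisfies
\begin{equation}\label{eq:rearrangement}
\E_P\sum_{n<T}F(\beta_n)\geq\int_0^\gamma F(c)\,dc.
\end{equation}
\end{theorem}

\begin{proof}
Let \(\Omega_n=\{T>n,\ \beta_n<c\}\in\cF_n\). An essential infimum is the infimum over a countable subfamily. On \(\Omega_n\), select the first horizon in such a subfamily whose ratio is below \(c\). This gives a finite stopping time \(\sigma_n>n\) with
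\begin{equation}\label{eq:cheap}
\E_P[\sigma_n\wedge T-n\mid\cF_n]\leq c\,P(T\leq\sigma_n\mid\cF_n)\qquad\text{on }\Omega_n.
\end{equation}
Put \(t_0'=0\), and define stopping times recursively by
\[
t_j:=\inf\{n\geq t_{j-1}':\Omega_n\text{ occurs}\},\qquad t_j':=\sigma_{t_j}\wedge T,
\]
with \(t_j'=\infty\) if \(t_j=\infty\). The intervals \([t_j,t_j')\) cover every \(n\) at which \(\Omega_n\) occurs. Applying \eqref{eq:cheap} on each event \(\{t_j=n\}\) gives
\[
\E_P\sum_n\1_{\Omega_n}\leq\sum_j\E_P[t_j'-t_j;\,t_j<\infty]\leq c\sum_jP(t_j<\infty,\ t_j'=T).
\]
The events in the last sum are disjoint subsets of \(\{T<\infty\}\). This proves the first claim.

If \(\E_P[T]=\gamma<\infty\), then the \(\beta_n\) are almost surely finite, and \(\gamma^{-1}\E_P\sum_{n<T}\1\{\beta_n\in\cdot\}\) is a probability measure. It gives mass at most \(c/\gamma\) to \([0,c)\). So it stochastically dominates the uniform law on \((0,\gamma)\), which gives \eqref{eq:rearrangement}.
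\end{proof}

\subsection{The sharp price under Pollak's criterion}

Return to the i.i.d.\ pair of Theorem~\ref{thm:cusum}. By that theorem, \(\Delta\) is an optimal value over classes that shrink as \(b\) grows, so it is nondecreasing. Set \(\Delta(b)=1\) for \(b<1\), and let
\[
\Pi(\gamma):=\inf\{\Dpol(T):\E_P[T]\geq\gamma\}.
\]

\begin{theorem}[Price of strong validity]\label{thm:price}
Let \(\gamma\geq1\). Every alarm time with \(\gamma\leq\E_P[T]<\infty\) satisfies
\[
\Dst(T)\geq\overline\Delta(\gamma):=\frac1\gamma\int_0^\gamma\Delta(b)\,db.
\]
Consequently, \(\overline\Delta(\gamma)\leq\Pi(\gamma)\leq\Delta(\gamma)\).
\end{theorem}

\begin{proof}
For a surviving history \(w\) of length \(k\), let \(T_w=T(w,\cdot)-k\) be the residual alarm time. For \(P\)-almost every such \(w\), we claim that \(T_w\in\cT_{\beta_k(w)}(P)\). Each \(\cF_n\) is countably generated. So, for each bound, there is a countable family of stopping times that is dense in \(P\)-probability among all stopping times with that bound. Outside one null set of histories, the definition of \(\beta_k\) gives \eqref{eq:oh} for \(T_w\) at all members of these families. Bounded convergence extends it to every bounded horizon.

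Theorem~\ref{thm:cusum} now gives \(\E_Q[T_w]\geq\Delta(\beta_k(w))\). Sum over \(k\) and use \eqref{eq:rearrangement}:
\[
\sum_{k\geq0}\E_k[(T-k)^+]\geq\E_P\sum_{k<T}\Delta(\beta_k)\geq\int_0^{\E_P[T]}\Delta(b)\,db.
\]
Dividing by \(\E_P[T]\) proves the first claim, since \(\overline\Delta\) is nondecreasing.

A rule with infinite ARL can be truncated to one with finite ARL at least \(\gamma\), without increasing \(\Dpol\). Hence \(\Pi(\gamma)\geq\overline\Delta(\gamma)\). The rule \(\tau_\gamma\) gives the upper bound.
\end{proof}

Let \(I=\E_Q[\log\ell]\). Suppose \(\log\ell\) is nonarithmetic and has finite variance under \(Q\). Classical renewal theory then shows that, as \(h\to\infty\), the CUSUM ARL is asymptotic to a positive multiple of \(h\), and its zero-state delay is \(I^{-1}\log h\) plus a constant plus \(o(1)\) \citep{siegmund1985,tartakovsky2014}. Thus, for some constant \(c_0\),
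\begin{equation}\label{eq:expansion}
\Delta(b)=I^{-1}\log b+c_0+o(1),\qquad b\to\infty.
\end{equation}

\begin{corollary}[One nat, or a factor \(e\)]\label{cor:nat}
If \eqref{eq:expansion} holds, then as \(\gamma\to\infty\),
\[
0\leq\Delta(\gamma)-\Pi(\gamma)\leq\frac1I+o(1)
\qquad\text{and}\qquad
\Delta(\gamma/e)\leq\Pi(\gamma)+o(1).
\]
Without assuming \eqref{eq:expansion}, for every \(\Gamma\geq1\),
\[
\int_1^\Gamma\bigl(\Delta(\gamma)-\Pi(\gamma)\bigr)\frac{d\gamma}\gamma\leq\Delta(\Gamma)-1.
\]
\end{corollary}

\begin{proof}
Since \(\gamma^{-1}\int_0^\gamma\log b\,db=\log\gamma-1\), averaging \eqref{eq:expansion} gives \(\overline\Delta(\gamma)=\Delta(\gamma)-1/I+o(1)\). This proves the first two claims. For the last, \(\gamma\overline\Delta{}'(\gamma)=\Delta(\gamma)-\overline\Delta(\gamma)\) almost everywhere. So the integral is at most \(\overline\Delta(\Gamma)-1\leq\Delta(\Gamma)-1\).
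\end{proof}

Whenever \(I<\infty\), one has \(\Delta(\Gamma)\sim I^{-1}\log\Gamma\) \citep{lorden1971}. So the bound \(1/I\) holds on logarithmic average in arithmetic models too. The next example shows that the constant cannot be lowered.

\begin{example}[The constant is sharp]
Fix \(p\in(0,1)\) and put \(\theta=1/(1-p)\). Under \(P\), let \(X=-\infty\) with probability \(1-p\), and otherwise let \(X\) be exponential with rate \(\theta\). Under \(Q\), let \(X\) be exponential with rate \(p\theta\). Then \(\ell=e^X\) and \(I=(1-p)/p\).

The statistic \(\log(S_n\vee1)\) adds up the observations and resets to zero at each \(-\infty\). Let its threshold be \(t>0\). Starting from level \(y<t\), the mean delay under \(Q\) is \(1+(t-y)/I\). Under \(P\), a change of measure shows that the statistic climbs from zero to \(t\) without a reset with probability \(e^{-t}/(1+I)=pe^{-t}\). Counting resets by Wald's identity, the ARL \(b\) satisfies \((1-p)b=e^t/p-1\). Therefore
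\[
\Delta(b)=1+\frac1I\log\bigl(p+p(1-p)b\bigr),\qquad b>1/p,
\]
and \eqref{eq:expansion} holds.

Now give the same statistic a quasi-stationary head start, as in \citet{pollak1985}. For large \(\gamma\), put \(\lambda=1-1/\gamma\) and \(r=p/\lambda<1\). Define the threshold \(t\) by
\[
re^{-\theta(1-r)t}=\frac1{(1-p)\gamma}.
\]
With this choice,
\[
\nu(dy):=\frac{1-p}\lambda\Bigl(\delta_0(dy)+r\theta e^{-\theta(1-r)y}\1\{0<y<t\}\,dy\Bigr)
\]
has total mass one. One null step from \(\nu\) puts mass \(1-p\) at zero. At \(y\in(0,t)\), it has density
\[
\frac{1-p}\lambda\,p\theta e^{-\theta y}\Bigl(1+\int_0^yr\theta e^{\theta rz}\,dz\Bigr)
=(1-p)\,r\theta e^{-\theta(1-r)y}.
\]
So the surviving mass is \(\lambda\nu\). The rule started from \(\nu\) has a geometric null run length with mean \(\gamma\), and its state given survival always has law \(\nu\). Its Pollak delay is therefore \(1+(t-\int y\,d\nu)/I\).

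As \(\gamma\to\infty\), we have \(\theta(1-r)=1+O(1/\gamma)\). Hence \(t=\log(p(1-p)\gamma)+o(1)\) and \(\int y\,d\nu\to p\). It follows that
\[
\Delta(\gamma)-\Pi(\gamma)\geq\frac pI+o(1).
\]
Since \(p\) can be arbitrarily close to one, neither the constant \(1\) nor the factor \(e\) in Corollary~\ref{cor:nat} can be improved.
\end{example}

\section{Discussion}\label{sec:discussion}

\subsection{On CUSUM versus Shiryaev--Roberts}

In the constructions of \citet{shin2024}, the Shiryaev--Roberts sum is pathwise at least the CUSUM maximum, so it crosses any common threshold no later. This does not conflict with Theorem~\ref{thm:cusum}. The raw CUSUM statistic gains less than one unit per step under the null, and so leaves part of its budget unused. The transformed processes in \eqref{eq:witness} and Proposition~\ref{prop:numeraire} use all of it.

The Shiryaev--Roberts rule started at zero has no head start, so by Remark~\ref{rem:head-start} it is strong at its actual ARL. It remains optimal for the steady-state delay \citep{pollak2009}. The two classical charts are thus the optimal e-detectors for the two extreme situations: a change at the start, and a change in the distant future.

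\subsection{What remains open for composite nulls?}

Theorem~\ref{thm:np} allows any dependence but requires a simple null. For a composite i.i.d.\ null without a least favorable pair, Theorem~\ref{thm:collapse} reduces the minimax problems for a fixed \(Q\) to the zero-state problem. It does not identify the optimal rule.

The bounds on \(\Pi\) in Theorem~\ref{thm:price} extend to the classes of Corollary~\ref{cor:robust}, by restricting the lower bound to \((P^*,Q^*)\). They cannot extend to all composite nulls. In the example of \citet{ramdas2026c}, the optimal delay is two under ARL control and \(b\) under strong validity. It would be useful to know exactly which null classes have a bounded gap.

\section{Conclusion}

Optional-horizon control has an exact optimality theory. For a simple null, the optimal alarm time is a CUSUM whose floor and threshold are determined by the running cost. For i.i.d.\ data and expected delay it is Page's rule, which then solves the zero-state, Pollak and Lorden problems together. In that setting the stronger guarantee is also inexpensive. Every ARL-valid rule is strong at a comparable scale for most of its null lifetime, and giving up strong validity asymptotically saves at most one nat under Pollak's criterion.

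\end{document}
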